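\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Db}{\mb{D}}
\newcommand{\Eb}{\mb{E}}
\newcommand{\Ib}{\mb{I}}
\newcommand{\Xb}{\mb{X}}
\newcommand{\xb}{\mb{x}}
\newcommand{\ab}{\mb{a}}
\newcommand{\bb}{\mb{b}}
\newcommand{\cb}{\mb{c}}
\newcommand{\ub}{\mb{u}}
\newcommand{\yb}{\mb{y}}
\newcommand{\coeff}{\boldsymbol{\alpha}}
\newcommand{\sig}{\boldsymbol{\sigma}}
\newcommand{\gauss}{\boldsymbol{\xi}}
\newcommand{\chib}{\boldsymbol{\chi}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Afrak}{\mathfrak{A}}
\newcommand{\Bfrak}{\mathfrak{B}}
\newcommand{\Dfrak}{\mathfrak{D}}
\newcommand{\Pfrak}{\mathfrak{P}}
\newcommand{\Tfrak}{\mathfrak{T}}
\newcommand{\dn}[1]{\|#1\|_\diamond}

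\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{On the Sample Complexity of Learning\\ Nearly Orthogonal Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Much of the theory of sparse coding assumes that small groups of atoms are nearly orthogonal. Existing sample complexity estimates for dictionary learning gain nothing from this assumption: for $d$ atoms in dimension $m\asymp d$ they are of order $md$, even for orthonormal bases.
We determine the true order for frames of bounded redundancy with restricted isometry constant $\delta$, and for $\ell_p^p$-penalties with effective sparsity $s$. Up to logarithms and a factor $s^{o(1)}$, the worst-case deviation of the empirical cost from its expectation is $\sqrt{\beta/n}$ for large sample sizes $n$, where $\beta=d(1+\delta^4s)$ if $p=1$ and $\beta=d(1+\min\{s,\delta^2m\})$ if $0\le p<1$.
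Hence the $\ell_1$-penalty needs a number of samples nearly linear in $d$ as soon as $\delta\le s^{-1/4}$, and this threshold is sharp. Nonconvex penalties can need polynomially more samples on the same dictionaries at the same sparsity.
\end{abstract}

\noindent\textbf{Index Terms:} Dictionary learning, sample complexity, restricted isometry property, lower bounds

\section{Introduction}

Sparse coding approximates a signal $\xb\in\RR^m$ by a combination $\Db\coeff$ of a few columns, the atoms, of a dictionary $\Db\in\RR^{m\times d}$. The cost of the best representation is
\begin{equation}
f_\xb(\Db)\coloneqq\min_{\coeff\in\RR^d}\tfrac12\|\xb-\Db\coeff\|_2^2+g(\coeff).
\end{equation}
We study the penalties $g(\coeff)=\|\coeff/\lambda\|_p^p$ with $0<p\le1$. In terms of the \emph{effective sparsity} $s\coloneqq\lambda^{2p/(2-p)}$ they read
\begin{equation}
g(\coeff)=s^{p/2-1}\sum\nolimits_j|\alpha_j|^p .
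\end{equation}
In this form we also admit $p=0$, that is, $g(\coeff)=\|\coeff\|_0/s$. For the dictionaries considered below, optimal codes have $O(s)$ nonzero entries.

A dictionary is learned by minimizing the average $F_\Xb(\Db)\coloneqq\frac1n\sum_if_{\xb_i}(\Db)$ over a constraint set. The training signals $\Xb=[\xb_1,\ldots,\xb_n]$ are independent draws from an unknown member of
\begin{equation}
\Pfrak\coloneqq\{\PP:\PP(\|\xb\|_2\le1)=1\}.
\end{equation}
Seibert, Kleinsteuber, Gribonval, Jenatton and Bach \cite{seibert} proved that $F_\Xb$ is uniformly within $O(\sqrt{\beta\log n/n})$ of its expectation. Their \emph{driving constant} $\beta$ equals $md$ up to a logarithm and comes from the covering number of the constraint set.

The standard structural assumption on a dictionary is the restricted isometry property \cite{candes,spurious}. Covering numbers cannot tell whether it makes learning easier, because the orthogonal group alone has dimension $m(m-1)/2$. We show in Theorem~\ref{thm:main} that for isometry constant $\delta$ the correct driving constant is
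\begin{equation}\label{eq:beta}
\beta\coloneqq\begin{cases}d\,(1+\delta^4s),&p=1,\\ d\,(1+\min\{s,\delta^2m\}),&0\le p<1,\end{cases}
\end{equation}
up to logarithms and a factor $s^{o(1)}$. For $s\asymp d=m$, constraint sets with essentially the same covering number thus have sample complexities anywhere between $m$ and $m^2$.

The closest earlier estimates are those of \cite{gribonval}, which treats orthogonal and restricted isometry dictionaries, and of \cite{vainsencher}, which treats incoherent ones. Like those of \cite{liu}, they count parameters. The dimension-free estimate of \cite{maurer} has a driving constant of at least $d^2$. Lower bounds were asked for in \cite{vainsencher}. Those of \cite{jung} concern a different quantity, the error in estimating a generating dictionary.

Several of our tools are borrowed. For $\delta=0$ the cost is computed by a network with one hidden layer, and Lemma~\ref{lem:add} is a variant of the bounds in \cite{vardi,daniely}, localized as in \cite{srebro}. Lemma~\ref{lem:quad} combines the randomized multilevel descriptions of \cite{daniely} with square-root subsampling of a bilinear form, an idea from the classical simulation of quantum queries \cite{aaronson}. The lower bound uses the local decoding of Reed--Muller codes along lines, see \cite{yekhanin}.

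\section{Problem Statement \& Notation}

Boldface letters denote vectors and matrices, and blackletter denotes sets. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\odot$ is the entrywise product, and $\ell\coloneqq\log(2nd)$. We fix $p\in[0,1]$ and a frame bound $R\ge2$. Positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on $p$ and $R$ and may change from line to line.

The constraint set is
\begin{equation}
\Dfrak_\delta\coloneqq\big\{\Db=[\mb d_1,\ldots,\mb d_d]:\ \|\mb d_j\|=1,\ \|\Db\|^2\le R,\ \|\Db_I^\top\Db_I-\Ib\|\le\delta\text{ whenever }|I|\le s\big\}.
\end{equation}
It is empty unless $d\le Rm$, so $R$ limits the redundancy. Throughout, $s_0\le s\le d$ and $0\le\delta\le\delta_0$, where $s_0$ is large and $\delta_0$ is small in terms of $p$ and $R$. We want upper and lower bounds on
\begin{equation}
\eta_\Xb\coloneqq\sup_{\Db\in\Dfrak_\delta}|F_\Xb(\Db)-\EE_{\xb\sim\PP}f_\xb(\Db)| .
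\end{equation}

Write $\cb\coloneqq\Db^\top\xb$ and $\Eb\coloneqq\Db^\top\Db-\Ib$. Then $f_\xb(\Db)=\frac12\|\xb\|^2-H(\cb,\Eb)$ with the \emph{gain}
\begin{equation}\label{eq:gain}
H(\cb,\Eb)\coloneqq\max_{\coeff}\ \langle\cb,\coeff\rangle-\tfrac12\|\coeff\|^2-\tfrac12\coeff^\top\Eb\coeff-g(\coeff).
\end{equation}
For $\Eb=\mb0$ this problem separates:
\begin{equation}
\Psi(\cb)\coloneqq H(\cb,\mb0)=\tfrac1s\sum\nolimits_j\psi(\sqrt s\,c_j),\qquad\psi(t)\coloneqq\max_a\ at-\tfrac12a^2-|a|^p .
\end{equation}
The function $\psi$ is even and convex. It vanishes on $[-\tau,\tau]$, where $\tau\coloneqq\inf_{a>0}(a/2+a^{p-1})\in[1,\frac32]$. Nonzero maximizers have modulus at least $a_p\coloneqq(2-2p)^{1/(2-p)}$, and for $t>\tau$ the maximizer $\psi'(t)$ is the root $a>a_p$ of $a+pa^{p-1}=t$. It follows that
\begin{equation}\label{eq:psi}
|\psi'(t)|\le|t|,\qquad\psi'(\tau+)=a_p,\qquad1\le\psi''\le2\ \text{ on }(\tau,\infty).
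\end{equation}
For $p<1$ there is a kink at $\tau$, whereas $\psi(t)=\frac12(|t|-1)_+^2$ for $p=1$. This is the source of the two cases in \eqref{eq:beta}.

Let $k\coloneqq\lceil4s\rceil$ if $p=1$, and $k\coloneqq\lceil(4+a_p^{-p})s\rceil$ otherwise. Define
\[
\dn\cb\coloneqq\max_{|I|\le2k}\|\cb_I\|,\qquad\dn\Eb\coloneqq\max_{|I|,|J|\le2k}\|\Eb_{IJ}\| .
\]
Splitting $I$ and $J$ into $O(1)$ sets of size at most $s/2$ shows that, for $\Db\in\Dfrak_\delta$ and $\|\xb\|\le1$,
\begin{equation}\label{eq:domain}
\dn\Eb\le\bar\delta\coloneqq C\delta\le\tfrac14,\qquad\dn\cb\le\tfrac32,\qquad\Ib+\Eb\succeq\mb0 .
\end{equation}
We will use repeatedly that a vector with $\dn\cb\le2$ has at most $4s$ entries of modulus $\ge s^{-1/2}$.

\section{Sample Complexity Results}

We first expand the gain around the orthogonal case. Next we estimate each term of the expansion over the constraint set. We then construct distributions for which the resulting bound is nearly attained, and finally assemble the theorem.

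\subsection{Lipschitz Property}

In both propositions, $(\cb,\Eb)$ and $(\cb',\Eb')$ come from a signal in the unit ball and two elements of $\Dfrak_\delta$.

\begin{proposition}\label{prop:nonconvex}
Let $p<1$. Then $|H(\cb,\Eb)-\Psi(\cb)|\le C\delta$, and
\[
|H(\cb,\Eb)-H(\cb',\Eb')|+|\Psi(\cb)-\Psi(\cb')|\le C\big(\dn{\cb-\cb'}+\dn{\Eb-\Eb'}\big).
\]
\end{proposition}
\begin{proof}
Let $\coeff$ attain \eqref{eq:gain}. The atoms have unit norm, so coordinatewise optimality gives $\sqrt s|\alpha_j|\ge a_p$ on the support of $\coeff$. Comparison with the zero code gives $g(\coeff)\le\frac12$ and $\|\Db\coeff\|\le2$. Hence $\coeff$ is $k$-sparse, and $\|\coeff\|\le3$ by \eqref{eq:domain}. Any maximizer for $\Psi(\cb)$ is also $k$-sparse, with norm at most $\frac32$. Each claim follows by inserting the maximizer of one problem into the other.
\end{proof}

For $p=1$ the gradient $S\coloneqq\nabla\Psi$ is soft thresholding at level $s^{-1/2}$. Put
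\[
\ab\coloneqq S(\cb),\qquad B(\cb,\ub)\coloneqq\Psi(\cb-\ub)-\Psi(\cb)+\langle S(\cb),\ub\rangle,
\]
and define the remainder $\mathcal R$ by
\begin{equation}\label{eq:expansion}
H(\cb,\Eb)=\Psi(\cb)-\tfrac12\ab^\top\Eb\ab+B(\cb,\Eb\ab)+\mathcal R(\cb,\Eb).
\end{equation}
Let $\Afrak$ be the set of $k$-sparse vectors of norm at most $2$. It contains $\ab$.

\begin{proposition}\label{prop:convex}
Let $p=1$ and $\bb,\bb'\in\Afrak$. Then
\begin{align}
|B(\cb,\Eb\bb)-B(\cb,\Eb\bb')|&\le2\bar\delta^2\|\bb-\bb'\|,\label{eq:lipB}\\
|\mathcal R(\cb,\Eb)-\mathcal R(\cb',\Eb')|&\le6\bar\delta^2\big(\dn{\cb-\cb'}+\dn{\Eb-\Eb'}\big).\label{eq:lipR}
\end{align}
\end{proposition}
\begin{proof}
A point $\bar\bb$ of the segment $[\bb,\bb']$ satisfies $\dn{\Eb\bar\bb}\le2\bar\delta$, so $\dn{\cb-\Eb\bar\bb}\le2$ and $S(\cb-\Eb\bar\bb)\in\Afrak$. Thus $\nabla_\ub B(\cb,\Eb\bar\bb)=S(\cb)-S(\cb-\Eb\bar\bb)$ is $2k$-sparse and has norm at most $2\bar\delta$. Pairing it with $\Eb(\bb-\bb')$ gives \eqref{eq:lipB}.

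For the same reason, the thresholding step $T(\bb)\coloneqq S(\cb-\Eb\bb)$ of \cite{daubechies} maps $\Afrak$ into itself and is a $\bar\delta$-contraction there. Its fixed point $\coeff$ satisfies the optimality condition of the concave problem \eqref{eq:gain}. We have $\ab=T(\mb0)$, and with $\ab_2\coloneqq T(\ab)$,
\[
\|\ab_2-\ab\|\le2\bar\delta,\qquad\|\coeff-\ab_2\|\le2\bar\delta^2 .
\]
All of this uses only \eqref{eq:domain}, which holds along the segment from $(\cb,\Eb)$ to $(\cb',\Eb')$. Denote derivatives along this segment by a dot. The vector $\ab$ is piecewise linear. Almost everywhere, $\dot\ab$ is $k$-sparse and $\|\dot\ab\|\le\dn{\dot\cb}$. The function $H$ is a maximum of affine functions with bounded maximizers, hence Lipschitz, and $H-\mathcal R=\Psi(\cb-\Eb\ab)+\frac12\ab^\top\Eb\ab$. Almost everywhere, therefore,
\begin{align*}
\dot H&=\langle\coeff,\dot\cb\rangle-\tfrac12\coeff^\top\dot\Eb\coeff,\\
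\dot H-\dot{\mathcal R}&=\langle\ab_2,\dot\cb-\dot\Eb\ab-\Eb\dot\ab\rangle+\ab^\top\Eb\dot\ab+\tfrac12\ab^\top\dot\Eb\ab .
\end{align*}
Subtracting gives
\[
\dot{\mathcal R}=\langle\coeff-\ab_2,\dot\cb\rangle+(\ab_2-\ab)^\top\Eb\dot\ab-\tfrac12(\coeff-\ab_2)^\top\dot\Eb(\coeff+\ab_2)-\tfrac12(\ab_2-\ab)^\top\dot\Eb(\ab_2-\ab).
\]
So $|\dot{\mathcal R}|\le4\bar\delta^2\dn{\dot\cb}+6\bar\delta^2\dn{\dot\Eb}$, and \eqref{eq:lipR} follows by integration.
\end{proof}

\subsection{Role of the Constraint Set}

Fix $\xb_1,\ldots,\xb_n$ in the unit ball and write $\cb_i=\Db^\top\xb_i$. The Gaussian width of $\mathfrak V\subset\RR^n$ is $w(\mathfrak V)\coloneqq\EE\sup_{\mb v\in\mathfrak V}\langle\gauss,\mb v\rangle$, where $\gauss$ is a standard Gaussian vector. We use two classical facts \cite{ledoux}.
\begin{itemize}
\item[(G1)] If $Y_1,\ldots,Y_N$ are $L$-Lipschitz functions of $\gauss$, then $\EE\max_jY_j\le\max_j\EE Y_j+L\sqrt{2\log N}$.
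\item[(G2)] (Dual Sudakov inequality.) For any seminorm $|\cdot|$, every subset of a Euclidean ball of radius $\varrho$ contains an $\epsilon$-net for $|\cdot|$ whose size $\mathcal N_\epsilon$ satisfies $\log\mathcal N_\epsilon\le C(\varrho\,\EE|\gauss|/\epsilon)^2$.
\end{itemize}
We equip $\Dfrak_\delta$ with the pseudometric $\rho(\Db,\Db')\coloneqq\max_i\dn{\cb_i-\cb_i'}+\dn{\Eb-\Eb'}$. It comes from a seminorm on pairs $(\Db,\Eb)$, and these pairs have Frobenius norm at most $C\sqrt d$. On a pair of standard Gaussian matrices the seminorm has mean at most $C\sqrt{s\ell}$, by (G1). Hence
\begin{equation}\label{eq:cover}
\log\mathcal N_\epsilon(\Dfrak_\delta,\rho)\le Cds\ell/\epsilon^2 .
\end{equation}
The following form of chaining discretizes only the argument in which a function has a small Lipschitz constant.

\begin{lemma}\label{lem:chain}
Let $\Tfrak$ be a pseudometric space with $\log\mathcal N_\epsilon\le h/\epsilon^2$ for all $\epsilon>0$. Let $\Phi\colon\Tfrak\times\Tfrak\to\RR^n$ be $L$-Lipschitz in its second argument, and suppose that $w(\Phi(\Tfrak,v))\le w_0$ for every $v$. Then
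\[
w(\{\Phi(u,u):u\in\Tfrak\})\le C\ell\,(w_0+L\sqrt h).
\]
\end{lemma}
\begin{proof}
Let $\pi_\nu$ be a nearest-point map onto a net at scale $\epsilon_\nu=2^{1-\nu}\sqrt h$ with at most $\exp(4^{\nu-1})$ points. The map $\pi_0$ is constant, so the vectors $\Phi(u,\pi_0u)$ have width at most $w_0$. For a fixed value of the pair $(\pi_\nu u,\pi_{\nu-1}u)$, the increments $\Phi(u,\pi_\nu u)-\Phi(u,\pi_{\nu-1}u)$ have width at most $2w_0$ and norm at most $3L\epsilon_\nu$. By (G1), all increments of level $\nu$ together have width at most $2w_0+6L\sqrt h$. Stop at the first $\nu$ with $2^\nu\ge\sqrt n$. The remaining error contributes at most $\sqrt nL\epsilon_\nu\le2L\sqrt h$.
\end{proof}

Sums over single atoms are much smaller than \eqref{eq:cover} suggests.

\begin{lemma}\label{lem:add}
The set $\{(\Psi(\cb_i))_{i\le n}:\Db\in\Dfrak_\delta\}$ has width at most $C\ell^{3/2}\sqrt{dn}$. If $p=1$ and $\bb_1,\ldots,\bb_n\in\Afrak$ are fixed, the same holds for $\{(B(\cb_i,\Eb\bb_i))_{i\le n}:\Db\in\Dfrak_\delta\}$.
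\end{lemma}
\begin{proof}
In the first case put $\bb_i=\mb0$. For $\ub=(\ub',\ub'')\in\RR^m\times\RR^d$ let $Z_i\ub\coloneqq(\langle\xb_i,\ub'\rangle,\langle\bb_i,\ub''\rangle)$. Let $\ub_j$ consist of the $j$th columns of $\Db$ and $\Eb$, so that $\|\ub_j\|\le2R$. Both functions have the form $\sum_j\phi(Z_i\ub_j)$, where $\phi(\mb0)=0$ and
\[
|\phi(\mb z)-\phi(\mb z')|\le C(\|\mb z\|+\|\mb z'\|)\|\mb z-\mb z'\| .
\]
For $\Psi$ this follows from \eqref{eq:psi}. For $B$ it holds because both partial derivatives of the summand at $(c,u)$ are bounded by $2|u|$.

Put $e(\ub)^2\coloneqq\sum_i\|Z_i\ub\|^2$ and
\[
Y_\varrho\coloneqq\varrho^{-1}\sup\Big\{\sum\nolimits_i\xi_i\phi(Z_i\ub):\|\ub\|\le2R,\ e(\ub)\le\varrho\Big\}\ge0 .
\]
On this set of $\ub$, the map $\ub\mapsto(\phi(Z_i\ub))_i$ is $C\varrho$-Lipschitz for the seminorm $\max_i\|Z_i\ub\|$. By (G2), Lemma~\ref{lem:chain} applies with $h=C\ell$ and $w_0=0$, giving $\EE Y_\varrho\le C\ell^{3/2}$. Each $Y_\varrho$ is $C$-Lipschitz in $\gauss$. Their maximum $Y$ over the $O(\ell)$ dyadic values of $\varrho$ between $d^{-1/2}$ and $C\sqrt n$ thus has mean at most $C\ell^{3/2}$. Finally $\sum_je(\ub_j)^2=\sum_i(\|\cb_i\|^2+\|\Eb\bb_i\|^2)\le Cn$, so
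\[
\sum\nolimits_{i,j}\xi_i\phi(Z_i\ub_j)\le2Y\sum\nolimits_j\big(e(\ub_j)+d^{-1/2}\big)\le CY\sqrt{dn}.\qedhere
\]
\end{proof}

For the first-order term of \eqref{eq:expansion}, its size $O(\delta)$ and \eqref{eq:cover} suggest a width of $\delta\sqrt{s}\sqrt{dn}$, which would be too large. We replace $\sqrt s$ by $s^{1/4}$ by subsampling the atoms.

\begin{lemma}\label{lem:quad}
Let $p=1$ and $\ab_i=S(\cb_i)$. The set $\{(\ab_i^\top\Eb\ab_i)_{i\le n}:\Db\in\Dfrak_\delta\}$ has width at most $C\ell^{5/2}(1+\delta s^{1/4})\sqrt{dn}$.
\end{lemma}
\begin{proof}
\emph{Levels.} By (G2), the unit ball of $\RR^m$ has a $2^{-\nu}$-net for $\max_i|\langle\xb_i,\cdot\rangle|$ with at most $\exp(C\ell4^\nu)$ points. Let $\pi_\nu$ be a nearest-point map onto it, with $\pi_0=\mb0$. Let $a^\nu_{ij}$ be the soft thresholding of $\langle\xb_i,\pi_\nu\mb d_j\rangle$ at the raised level $s^{-1/2}+2^{-\nu}$. This number lies between $0$ and $a_{ij}$, the $j$th entry of $\ab_i$, and is within $2^{1-\nu}$ of $a_{ij}$. The increments $\bb_i^\nu\coloneqq\ab_i^\nu-\ab_i^{\nu-1}$ therefore satisfy
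\begin{equation}\label{eq:incr}
|b_{ij}^\nu|\le\min\{|a_{ij}|,2^{2-\nu}\}.
\end{equation}
Stopping at the first level with $2^\nu\ge\sqrt{nd}$ changes the width by at most $C\sqrt n$. There remain $O(\ell^2)$ pairs of levels $(\nu,\nu')$. Fix one pair and write $\bb_i=\bb_i^\nu$, $\bb_i'=\bb_i^{\nu'}$. It suffices to bound the width of the vectors $(\bb_i^\top\Eb\bb_i')_i$ by $C(1+\delta s^{1/4})\sqrt{dn\ell}$.

\emph{Subsampling.} Put $q\coloneqq\lceil d\sqrt s\,4^{-\nu}\rceil$ and $\theta\coloneqq\min\{1,d\sqrt s\,4^{-\nu}\}$, so that
\begin{equation}\label{eq:budget}
d\sqrt s/\theta\le4^\nu q\le2d\sqrt s/\theta .
\end{equation}
Draw $j_1,\ldots,j_q$ independently and uniformly from $\{1,\ldots,d\}$, and set $\hat\bb_i\coloneqq\frac dq\sum_ub_{ij_u}\mb e_{j_u}$. Define $q',\theta',j'_v,\hat\bb_i'$ in the same way for the level $\nu'$, with independent draws. Let $\EE_0$ denote the expectation over all draws. Then $\EE_0\hat\bb_i=\bb_i$, and
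\[
\mb M_i\coloneqq\EE_0\hat\bb_i\hat\bb_i^\top=(1-\tfrac1q)\bb_i\bb_i^\top+\tfrac dq\operatorname{diag}(b_{ij}^2)_j .
\]
By \eqref{eq:incr} and \eqref{eq:budget} we have $\|\bb_i\|^2\le16\theta$ and $\frac dqb_{ij}^2\le16\theta/\sqrt s$. Moreover, $\mb M_i$ and $\mb M_i'$ vanish outside the support of $\ab_i$, which has at most $k$ elements. Hence $\|\mb M_i\|_F\le C\theta$ and
\begin{equation}\label{eq:second}
\EE_0(\hat\bb_i^\top\Eb\hat\bb_i')^2=\operatorname{tr}(\mb M_i\Eb\mb M_i'\Eb)\le\bar\delta^2\|\mb M_i\|_F\|\mb M_i'\|_F\le C\delta^2\theta\theta' .
\end{equation}
We can write $(\hat\bb_i^\top\Eb\hat\bb_i')_i=\mb T\mb z$, where
\[
z_{(u,v)}\coloneqq\tfrac d{\sqrt{qq'}}E_{j_uj'_v},\qquad T_{i,(u,v)}\coloneqq\tfrac d{\sqrt{qq'}}b_{ij_u}b'_{ij'_v}.
\]
Here $\EE_0\|\mb z\|^2=\|\Eb\|_F^2\le Cd$ and $\EE_0\|\mb T\|_F^2=\sum_i\|\bb_i\|^2\|\bb_i'\|^2\le16n$. The matrix $\mb T$ is determined by the net points of the sampled atoms. By \eqref{eq:budget} it therefore belongs to a fixed family, independent of $\Db$, with at most $e^h$ members, where $h\coloneqq\lceil C\ell d\sqrt s/(\theta\theta')\rceil$.

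\emph{Union bound.} For each nonzero $\mb T$ in the family, let $\mb P$ project onto its $\min\{h,n\}$ leading left singular vectors. The variables $\|\mb P\gauss\|/\sqrt h$ and $\|\mb T^\top(\Ib-\mb P)\gauss\|/\|\mb T\|_F$ have mean at most $1$ and are $h^{-1/2}$-Lipschitz. By (G1), their maximum $Y$ over the family has mean at most $3$. For all $\mb T$ in the family and all $\mb z$,
\[
\langle\gauss,\mb T\mb z\rangle\le Y\big(\sqrt h\,\|\mb T\mb z\|+\|\mb T\|_F\|\mb z\|\big).
\]
Apply $\EE_0$, the Cauchy--Schwarz inequality and \eqref{eq:second}. Simultaneously for all $\Db$ this gives
\[
\sum\nolimits_i\xi_i\,\bb_i^\top\Eb\bb_i'\le CY\big(\delta\sqrt{h\theta\theta'n}+\sqrt{dn}\big)\le CY(1+\delta s^{1/4})\sqrt{dn\ell}.\qedhere
\]
\end{proof}

\subsection{Worst-Case Probability Distributions}

For the lower bound we assume, with a large absolute constant $C_0$, that
\begin{equation}\label{eq:room}
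d\le m,\qquad\text{or}\qquad m<d\le Rm/C_0\ \text{ and }\ \delta^2m\ge C_0s\log d .
\end{equation}
Put $d_0\coloneqq\min\{m,d\}\ge d/R$. Under \eqref{eq:room}, any system of at most $d_0/2$ unit atoms whose Gram matrix is within $\delta$ of $\Ib$ can be \emph{completed} to an element of $\Dfrak_\delta$ by atoms orthogonal to its span. If $d\le m$, take these orthonormal. Otherwise take independent uniform unit vectors in the orthogonal complement, which has dimension at least $m/2$. With positive probability they have squared spectral norm at most $C_0d/m$ and isometry constant at most $\delta$ \cite[Thms.~5.39 and 5.65]{vershynin}. Note that the gain is additive over mutually orthogonal groups of atoms.

We say that $\Dfrak_\delta$ \emph{stores $N$ bits at level $\gamma$} if there are distributions $\PP_i^\pm\in\Pfrak$, $i\le N$, and dictionaries $\Db_{\sig}\in\Dfrak_\delta$, $\sig\in\{\pm1\}^N$, such that for all $i$ and $\sig$
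\begin{equation}\label{eq:store}
\gamma\le\sigma_i\Delta_i(\Db_{\sig})\le6\gamma,\qquad\Delta_i(\Db)\coloneqq\EE_{\PP_i^-}f_\xb(\Db)-\EE_{\PP_i^+}f_\xb(\Db).
\end{equation}
We use the Sauer--Shelah lemma \cite{sauer} in the following form: any $2^{N/2}$ or more vectors in $\{\pm1\}^N$ realize all sign patterns on some set of at least $N/10$ coordinates.

\begin{proposition}\label{prop:store}
Suppose that \eqref{eq:store} holds and $n\ge N$. Then $\EE\eta_\Xb\ge\frac\gamma4\sqrt{N/n}$ for some $\PP\in\Pfrak$. Moreover, there is a finite set $\Dfrak\subset\Dfrak_\delta$ such that every learning rule $\Xb\mapsto\hat\Db\in\Dfrak$ satisfies, for some $\PP\in\Pfrak$,
\begin{equation}\label{eq:excess}
\EE_\Xb\EE_\xb f_\xb(\hat\Db)-\min_{\Db\in\Dfrak}\EE_\xb f_\xb(\Db)\ge\tfrac\gamma{600}\sqrt{N/n}-2^{-N/2}.
\end{equation}
\end{proposition}
\begin{proof}
Let $\PP_0$ draw a uniform label $(i,\pm)$ and then a signal from $\PP_i^\pm$. Let $n_i^\pm$ count the labels in the sample, and put $V_i\coloneqq n_i^+-n_i^-$. Given the labels, the mean of $F_\Xb(\Db)-\EE f_\xb(\Db)$ is $-\frac1{2n}\sum_iV_i\Delta_i(\Db)$ plus a term that depends only on $\Db$ and the sums $n_i^++n_i^-$. Jensen's inequality and the symmetry under flipping all signs give
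\[
\EE\eta_\Xb\ge\tfrac1{2n}\EE\max_{\sig}\Big|\sum\nolimits_iV_i\Delta_i(\Db_{\sig})\Big|\ge\tfrac\gamma{2n}\sum\nolimits_i\EE|V_i| .
\]
Since $\EE V_i^2=n/N$ and $\EE V_i^4\le4(n/N)^2$, H\"older's inequality gives $\EE|V_i|\ge\frac12\sqrt{n/N}$. This proves the first claim.

The costs $\EE_{\PP_0}f_\xb(\Db_{\sig})$ lie in $[0,\frac12]$. For at least $2^{N/2}$ sign vectors they lie in one interval of length $2^{-N/2}$. Let $\Dfrak$ consist of the corresponding dictionaries. These sign vectors realize all patterns on a set $I$ with $|I|\ge N/10$.

Draw $\sig'\in\{\pm1\}^I$ uniformly, put $\varepsilon\coloneqq\frac1{15}\sqrt{N/n}$, and change the weight of the label $(i,\pm)$ to $(1\pm\varepsilon\sigma_i')/(2N)$ for $i\in I$. The expected cost of $\Db$ becomes
\[
\EE_{\PP_0}f_\xb(\Db)-\tfrac\varepsilon{2N}\sum\nolimits_{i\in I}\sigma_i'\Delta_i(\Db).
\]
For some $\Db\in\Dfrak$ the sum is at least $|I|\gamma$. On the other hand, two sample laws that differ in a single $\sigma'_i$ have Kullback--Leibler divergence at most $3n\varepsilon^2/N$. By Pinsker's inequality their total variation distance is at most $\frac1{12}$. Since $|\Delta_i|\le6\gamma$ on $\Dfrak$, every rule has $\EE\,\sigma_i'\Delta_i(\hat\Db)\le\gamma/2$. Thus \eqref{eq:excess} holds on average over $\sig'$.
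\end{proof}

Orthonormal atoms already account for the term $d$ in \eqref{eq:beta}.

\begin{proposition}\label{prop:linear}
Under \eqref{eq:room}, $\Dfrak_\delta$ stores $N\in[cd,d]$ bits at a level $\gamma\ge c$.
\end{proposition}
\begin{proof}
Let $M$ be the largest power of two not exceeding $\min\{s,d_0/4\}$, so $M\ge s/(8R)$. Put $N\coloneqq M\lfloor d_0/(4M)\rfloor$ and take orthonormal vectors $\mb e_i^\pm$, $i\le N$. The atoms of $\Db_{\sig}$ are the vectors $\mb e_i^{\sigma_i}$, the normalized Hadamard transforms of the vectors $\mb e_i^{-\sigma_i}$ in groups of $M$, and a completion. Let $\PP_i^\pm$ be the point mass at $\sqrt{M/s}\,\mb e_i^\pm$. The gain is $\psi(\sqrt M)/s\ge M/(4s)$ for the sign $\sigma_i$, and $M\psi(1)/s=0$ for the opposite sign.
\end{proof}

To store almost $s$ bits per atom, we must read one bit of a long vector in a way that affects almost $s$ coefficients. This requires a code. Let $r$ be the largest power of two not exceeding $\exp\sqrt{\log s\log\log s}$.

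\begin{lemma}\label{lem:code}
There are integers $K,Q$ and a set $\Bfrak$ with $s/r^C\le Q,|\Bfrak|\le K\le s/(20R)$, vectors $\chib_b\in\{\pm1\}^K$ for $b\in\Bfrak$, a matrix $\mb O\in\RR^{Q\times K}$ with orthonormal rows, and a random pair $(\yb,\sig)\in\{\pm1\}^K\times\{\pm1\}^{\Bfrak}$ with the following properties.
\begin{itemize}
\item[(a)] $\EE\yb=\mb0$ and $\EE\yb\yb^\top\preceq r^4\Ib$. Each value of $\sig$ has probability at most $2^{1-|\Bfrak|}$.
\item[(b)] For every $b\in\Bfrak$, every entry $z$ of $r^{-1}\mb O(\yb\odot\chib_b)$ satisfies $|z|\le r$ and $\sigma_b\sin(\pi z/2)\ge\frac12$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $v$ be the largest integer with $20Rr^{v+5}\le s$. Since $s$ is large, $2\le v\le r/4$ and $v^v\le r^C$. Put $M\coloneqq r^v$, $J\coloneqq r^4(r-1)$, $K\coloneqq MJ$ and $Q\coloneqq(M-1)/(r-1)$.

Let $\FF$ be the field with $r$ elements and $\chi\colon\FF\to\{\pm1\}$ a nontrivial additive character. Draw a uniform polynomial $P$ on $\FF^v$ of total degree at most $r-2$, and put $\omega\coloneqq\chi\circ P$. By interpolation, any $r-1$ values of $\omega$ are independent uniform signs. By linear algebra, so are its values on some set $\Bfrak\subset\FF^v$ whose size is the dimension $\binom{r-2+v}v\ge M/v^v$ of the space of polynomials. Put $\sigma_b\coloneqq-\omega(b)$.

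The polynomial $P$ sums to zero on every affine line, because $\sum_{t\in\FF}t^j=0$ for $0\le j\le r-2$. So the product of $\omega$ over every affine line is $1$. Since $4$ divides $r$, for each of the $Q$ lines $l$ through the origin we get
\begin{equation}\label{eq:parity}
\sin(\pi z_{l,b}/2)=\sigma_b,\qquad\text{where }z_{l,b}\coloneqq\sum\nolimits_{u\in l\setminus\{0\}}\omega(b+u).
\end{equation}

Let $\hat\omega(\varphi)\coloneqq M^{-1/2}\sum_u\omega(u)\chi(\varphi\cdot u)$ for $\varphi\in\FF^v$. Its moment of order $r-2$ is the same as for fully independent signs, hence at most $r^{(r-2)/2}$. Thus $\max|\hat\omega|\le r$ except with probability $Mr^{-(r-2)/2}\le\frac14$. Index the coordinates of $\RR^K$ by $J$ copies of each $\varphi$. On the event $\max|\hat\omega|\le r$, let the entries of $\yb$ be conditionally independent signs with means $\hat\omega(\varphi)/r$. Define
\[
(\chib_b)_\varphi\coloneqq\chi(\varphi\cdot b),\qquad O_{l,\varphi}\coloneqq((r-1)K)^{-1/2}\sum\nolimits_{u\in l\setminus\{0\}}\chi(\varphi\cdot u).
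\]
The punctured lines are disjoint, so the rows of $\mb O$ are orthonormal. By Fourier inversion and the choice of $J$, the $l$th entry of $r^{-1}\mb O(\yb\odot\chib_b)$ has conditional mean $z_{l,b}$. By Hoeffding's inequality, all these entries are within $\frac12$ of their means except with probability $2M^2e^{-r^2/8}\le\frac14$.

Condition on both good events, which together have probability at least $\frac12$. Then (b) follows from \eqref{eq:parity}, and the probabilities of $\sig$ at most double. The conditional law is invariant under $(\omega,\yb)\mapsto(-\omega,-\yb)$, so $\EE\yb=\mb0$. Before conditioning, $\hat\omega$ has identity covariance. Therefore $\EE\yb\yb^\top\preceq2(1+J/r^2)\Ib\preceq r^4\Ib$.
\end{proof}

We now let sparse coding act as the decoder. One orthonormal group of atoms holds the vectors $\yb$, and thresholding multiplies them by $\chib_b$. A second group, slightly tilted towards the first, applies $\mb O$ and thresholds again.

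\begin{proposition}\label{prop:gadget}
Assume \eqref{eq:room}, $\delta>0$ and $n\ge md$. Then $\Dfrak_\delta$ stores $N\in[cd,md]$ bits at a level $\gamma$, where
\[
N\ge\frac{ds}{r^C},\ \ \gamma\ge\frac{\delta^2}{r^C\ell^2}\quad\text{if }p=1;\qquad\quad N\ge\frac{dm}{r^C},\ \ \gamma\ge\frac{\min\{\delta,\sqrt{s/m}\}}{r^C\ell}\quad\text{if }p<1 .
\]
\end{proposition}
\begin{proof}
\emph{Step 1: the stored matrix.} We use $U\coloneqq\lfloor d_0/(20K)\rfloor\ge1$ \emph{blocks}, each of which has $A$ \emph{addresses}. If $p=1$, put $A\coloneqq K$ and give different blocks different addresses. If $p<1$, put $A\coloneqq\lfloor m/2\rfloor$ and give all blocks the same addresses. In both cases there are $A'\le m/2$ addresses in total, and each belongs to at most $A/K$ blocks.

For every block $u$ and each of its addresses $\nu$, draw an independent pair $(\yb^{u\nu},\sig^{u\nu})$ from Lemma~\ref{lem:code}. Let $\mb Y\in\RR^{UK\times A'}$ contain $\yb^{u\nu}$ in row block $u$ and column $\nu$, and zeros elsewhere. This is a sum of independent centered matrices of norm $\sqrt K$, and both $\EE\mb Y\mb Y^\top$ and $\EE\mb Y^\top\mb Y$ have norm at most $r^4A$. Since $\log(UK+A')\le\ell$, the matrix Bernstein inequality \cite[Thm.~6.1.1]{tropp} gives
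\[
\EE\|\mb Y\|\le\sqrt{2r^4A\ell}+\tfrac13\sqrt K\ell\le2\ell r^2\sqrt A .
\]
So $\|\mb Y\|\le4\ell r^2\sqrt A$ with probability at least $\frac12$. Put $N_0\coloneqq UA|\Bfrak|$. By property (a), at least $2^{N_0-UA-1}\ge2^{N_0/2}$ different arrays $(\sigma_b^{u\nu})$ occur together with this norm bound. They realize all sign patterns on a set of $N\ge N_0/10$ triples $i=(u,\nu,b)$. For each pattern $\sig$ on this set, fix one such outcome. The bounds on $N$ follow from $d_0/40\le UK\le d_0/20$.

\emph{Step 2: the dictionary.} Put
\[
\epsilon\coloneqq\frac{\sqrt{K/A}}{8\ell r^2},\qquad\mu\coloneqq\begin{cases}r^{-5}\delta,&p=1,\\ r^{-5}\min\{\delta,\epsilon\},&p<1,\end{cases}\qquad h\coloneqq\tfrac12\mu r\,\psi'(\tau+\epsilon)\le\mu r .
\]
The first group of atoms is indexed by $(u,j,e,e')$, with $u\le U$, $j\le K$ and $e,e'\in\{\pm1\}$. The second is indexed by $(u,l)$, with $l\le Q$. Let row $(u,j,e,e')$ of $\mb W$ be $e\epsilon/\sqrt K$ times row $(u,j)$ of $\mb Y$. Then $\|\mb W\|=2\epsilon\|\mb Y\|/\sqrt K\le1$. Let $\Gam$ be block diagonal in $u$, with entries $\frac12ee'O_{lj}$. Its rows are orthonormal. In $\RR^{4UK}\times\RR^{A'}\times\RR^{UQ}\subset\RR^m$ define
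\[
\Db_1\coloneqq\begin{pmatrix}(\Ib-\mb W\mb W^\top)^{1/2}\\ \mb W^\top\\ \mb0\end{pmatrix},\qquad\Db_2\coloneqq\sqrt{1-\mu^2}\begin{pmatrix}\mb0\\ \mb0\\ \Ib\end{pmatrix}-\mu\Db_1\Gam^\top .
\]
Each matrix has orthonormal columns, and $\Db_2^\top\Db_1=-\mu\Gam$. So $[\Db_1,\Db_2]$ consists of at most $d_0/4$ unit atoms, and its Gram matrix is within $\mu\le\delta$ of $\Ib$. Let $\Db_{\sig}$ be a completion. Atoms of different blocks are orthogonal.

\emph{Step 3: the signals.} Fix $i=(u,\nu,b)$. Let $\mb v$ have the entries $\tau+\epsilon(e'(\chib_b)_j-1)$ in block $u$ and vanish elsewhere. Let $\mb1_u\in\RR^{UQ}$ be the indicator of block $u$. For $|\theta|\le2r$ put
\[
\xb_\theta\coloneqq s^{-1/2}\Big(\mb v,\ \sqrt K\,\mb e_\nu,\ \tfrac{\tau-h\theta}{\sqrt{1-\mu^2}}\mb1_u\Big).
\]
This signal does not depend on $\sig$, and $\|\xb_\theta\|^2\le(9K+K+7K)/s\le1$. Since $\mb v$ does not depend on $e$, we have $\mb W^\top\mb v=\mb0$. Hence $\mb t\coloneqq\sqrt s\,\Db_1^\top\xb_\theta=\mb v+\sqrt K\,\mb W\mb e_\nu$. With $\yb=\yb^{u\nu}$, the entries of $\mb t$ in block $u$ are
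\begin{equation}\label{eq:gate}
\tau+\epsilon\big(ey_j+e'(\chib_b)_j-1\big)\in\{\tau+\epsilon,\ \tau-\epsilon,\ \tau-3\epsilon\}.
\end{equation}
In every block $\mb t$ is affine in $(e,e')$. Therefore $\Gam\mb t=\mb0$ and $\sqrt s\,\Db_2^\top\xb_\theta=(\tau-h\theta)\mb1_u$. The third coordinate factor lies in the span of $[\Db_1,\Db_2]$, so the completing atoms are orthogonal to it. Consequently, only block $u$ contributes a gain that depends on $\theta$.

\emph{Step 4: the gain.} We restrict $\mb t$ and $\Gam$ to block $u$, and let $G(\theta)$ be $s$ times the gain of that block. Rescaling the coefficients by $\sqrt s$ and maximizing over the first group gives
\[
G(\theta)=\max_{\coeff\in\RR^Q}\ \sum\nolimits_\iota\psi\big(t_\iota+\mu(\Gam^\top\coeff)_\iota\big)+\sum\nolimits_l\big((\tau-h\theta)\alpha_l-\tfrac12\alpha_l^2-|\alpha_l|^p\big).
\]
Each $t_\iota$ has distance at least $\epsilon$ from $\pm\tau$. By \eqref{eq:psi}, for all real $x$,
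\[
0\le\psi(t_\iota+x)-\psi(t_\iota)-\psi'(t_\iota)x\le C_\epsilon x^2,\qquad C_\epsilon\coloneqq1+2a_p/\epsilon .
\]
By \eqref{eq:gate}, $\psi'(t_\iota)$ equals $\psi'(\tau+\epsilon)$ if $(e,e')=(y_j,(\chib_b)_j)$, and vanishes otherwise. Thus $\mu\Gam\psi'(\mb t)=h\mb z$, where $\mb z\coloneqq r^{-1}\mb O(\yb\odot\chib_b)$. With $G_0\coloneqq\sum_\iota\psi(t_\iota)$ we obtain
\[
0\le G(\theta)-G_0-\sum\nolimits_l\psi\big(\tau+h(z_l-\theta)\big)\le C_\epsilon\mu^2\sum\nolimits_l\bar\alpha_l^2 ,
\]
where $\bar\alpha_l$ maximizes $(\tau+h(z_l-\theta))\alpha-(\frac12-C_\epsilon\mu^2)\alpha^2-|\alpha|^p$. Note that $C_\epsilon\mu^2\le\frac14$ and $|h(z_l-\theta)|\le3rh\le1$.

If $p=1$, then $C_\epsilon=1$ and $|\bar\alpha_l|\le6rh$, so each summand on the right is $O(h^2r^{-8})$. If $p<1$, then $|\bar\alpha_l|\le10$ and $h\ge c\mu r$, so each summand is $O(\mu^2/\epsilon)=O(hr^{-6})$. In that case also $\psi(\tau+x)=a_px_++O(x^2)$, where $x^2\le9r^2h^2\le9hr^{-2}$. Put $(\kappa,\Lambda)\coloneqq(2,h^2)$ if $p=1$, and $(\kappa,\Lambda)\coloneqq(1,a_ph)$ if $p<1$. In both cases
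\begin{equation}\label{eq:G}
G(\theta)=G_0+\Lambda\sum\nolimits_l\Big(\frac{(z_l-\theta)_+^\kappa}{\kappa!}+O(r^{-2})\Big).
\end{equation}

\emph{Step 5: reading the bit.} Let $\zeta$ be a smooth odd function supported in $[-2r,2r]$ that equals $\sin(\pi\theta/2)$ on $[-r,r]$ and whose first three derivatives are $O(1)$. The positive and negative parts of $\zeta^{(\kappa+1)}$ have the same mass $Z\le Cr$. Let $\PP_i^\pm$ be the law of $\xb_\theta$ when $\theta$ has the density $(\zeta^{(\kappa+1)})_\pm/Z$.

Integration by parts and $\int\zeta=0$ show that $\zeta^{(\kappa+1)}$ integrates every quadratic polynomial to zero. This removes $\frac12\|\xb_\theta\|^2$ and all gains that do not depend on $\theta$. Taylor's formula and \eqref{eq:G} now give
\[
\Delta_i(\Db_{\sig})=\frac1{sZ}\int G\,\zeta^{(\kappa+1)}=\frac\Lambda{sZ}\sum\nolimits_l\big(\sin(\pi z_l/2)+O(1/r)\big).
\]
By property (b), and since $r$ is large, \eqref{eq:store} holds with $\gamma\coloneqq\Lambda Q/(4sZ)\ge\Lambda/r^C$. For $p=1$ we have $h=\mu r\epsilon/2\ge\delta/(r^C\ell)$. For $p<1$ we have $h\ge c\mu$ and $\epsilon\ge\sqrt{s/m}/(r^C\ell)$. These are the stated levels.
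\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
For every $p\in[0,1]$ and $R\ge2$ there are positive constants $s_0,\delta_0,c,C$ with the following property. Let $s_0\le s\le d$ and $0\le\delta\le\delta_0$, put $\ell=\log(2nd)$, and define the driving constant
\[
\beta=\begin{cases}d\,(1+\delta^4s),&p=1,\\ d\,(1+\min\{s,\delta^2m\}),&0\le p<1.\end{cases}
\]
\begin{itemize}
\item[(i)] For all $m,n\ge1$, $t\ge0$ and $\PP\in\Pfrak$, with probability at least $1-e^{-t}$,
\[
\sup_{\Db\in\Dfrak_\delta}|F_\Xb(\Db)-\EE_{\xb\sim\PP}f_\xb(\Db)|\le C\ell^{5/2}\sqrt{\frac\beta n}+\sqrt{\frac t{8n}} .
\]
\item[(ii)] If \eqref{eq:room} holds and $n\ge md$, then for some $\PP\in\Pfrak$,
\[
\EE\sup_{\Db\in\Dfrak_\delta}|F_\Xb(\Db)-\EE_{\xb\sim\PP}f_\xb(\Db)|\ge\underline\eta\coloneqq\ell^{-2}e^{-C\sqrt{\log s\log\log s}}\sqrt{\frac\beta n}.
\]
Moreover, there is a finite constraint set $\Dfrak\subset\Dfrak_\delta$ on which every learning rule has an expected excess cost, in the sense of \eqref{eq:excess}, of at least $\underline\eta-2^{-cd}$ for some $\PP\in\Pfrak$.
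\end{itemize}
\end{theorem}

Part (i) bounds the excess cost of the empirical minimizer on every subset of $\Dfrak_\delta$. By part (ii), no other learning rule has a substantially better guarantee on all these subsets, as long as $n$ is not exponentially large in $d$.

\begin{proof}
(i) Since $0\le f_\xb\le\frac12$, the bounded differences inequality gives $\eta_\Xb\le\EE\eta_\Xb+\sqrt{t/(8n)}$ with probability at least $1-e^{-t}$. Gaussian symmetrization \cite{ledoux} gives $\EE\eta_\Xb\le C(w^\star+\sqrt n)/n$, where $w^\star$ is the supremum over all samples of the width of $\{(H(\cb_i,\Eb))_i:\Db\in\Dfrak_\delta\}$. It remains to show that $w^\star\le C\ell^{5/2}\sqrt{\beta n}$.

Let $p=1$. Lemmas~\ref{lem:add} and~\ref{lem:quad} handle the first two terms of \eqref{eq:expansion}. The sum of the other two is $\Phi(\Db,\Db)$, where
\[
\Phi(\Db,\Db')\coloneqq\big(B(\cb_i,\Eb\,S(\cb_i'))+\mathcal R(\cb_i',\Eb')\big)_{i\le n}.
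\]
We have $\|S(\cb_i')-S(\cb_i'')\|\le\dn{\cb_i'-\cb_i''}$, because the difference is $2k$-sparse. By Proposition~\ref{prop:convex}, $\Phi$ is therefore $C\delta^2\sqrt n$-Lipschitz in $\Db'$ with respect to $\rho$. For fixed $\Db'$, Lemma~\ref{lem:add} bounds its width by $C\ell^{3/2}\sqrt{dn}$. Lemma~\ref{lem:chain} and \eqref{eq:cover} apply, and in total
\[
w^\star\le C\ell^{5/2}\sqrt{dn}\,\big(1+\delta s^{1/4}+\delta^2s^{1/2}\big).
\]
The middle term is the geometric mean of the other two, so it can be absorbed.

Let $p<1$. Proposition~\ref{prop:nonconvex}, \eqref{eq:cover} and Lemma~\ref{lem:chain} with $w_0=0$ give $w^\star\le C\ell^{3/2}\sqrt{dsn}$. For a second bound we apply the covering argument of \cite{seibert} to $H-\Psi$ alone. This difference is bounded by $C\delta$, and it is $Cd$-Lipschitz for the metric $\max_j\|\mb d_j-\mb d_j'\|$. In that metric, $\Dfrak_\delta$ contains a $1/(nd)$-net with at most $(6nd)^{md}$ points. By (G1), the width of $H-\Psi$ is at most $C\delta\sqrt{mdn\ell}+C$. Adding the bound of Lemma~\ref{lem:add} for $\Psi$ gives $w^\star\le C\ell^{3/2}\sqrt{dn(1+\delta^2m)}$. The smaller of the two bounds proves the claim.

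(ii) One of Propositions~\ref{prop:linear} and~\ref{prop:gadget} provides $N\in[cd,md]$ bits at a level $\gamma$ with $\gamma^2N\ge\beta/(r^C\ell^4)$. Both statements now follow from Proposition~\ref{prop:store}.
\end{proof}

Two examples show the range of behavior.

\begin{example}
Let $d=m$ and $s\asymp m$, which for $p=1$ means $\lambda\asymp\sqrt m$. The covering estimates of \cite{seibert,gribonval} have a driving constant of order $m^2$ for every $\delta$. Theorem~\ref{thm:main} gives $\beta\asymp m+\delta^4m^2$ for $p=1$, and $\beta\asymp m+\delta^2m^2$ for $p<1$. Orthonormal bases thus need a nearly linear number of samples. This persists up to $\delta=m^{-1/4}$ for the $\ell_1$-penalty, but only up to $\delta=m^{-1/2}$ for the nonconvex ones. For any fixed $\delta>0$, however small, the parameter count is correct up to a factor $m^{o(1)}$.
\end{example}

\begin{example}
Let $d=2m$, $R=2C_0$ and $s=m^{2/3}$. Take $\delta^2=C_0s\log(d)/m$, the isometry constant guaranteed for a random frame. Then $\beta=O(m\log^2m)$ for $p=1$, while $\beta\asymp m^{5/3}$ for every fixed $p<1$. On the same dictionaries and at the same sparsity, the convex penalty has a polynomially smaller sample complexity.
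\end{example}

\section{Conclusion}

We have determined how the sample complexity of dictionary learning depends on the restricted isometry constant, for all $\ell_p^p$-penalties with $0\le p\le1$ and frames of bounded redundancy. The driving constant ranges from $d$ to $ds$. The transition is governed by $\delta^4s$ for the $\ell_1$-penalty and by $\delta^2m$ for the nonconvex penalties, and covering numbers of the constraint set detect neither.

Some questions remain open. The upper and lower bounds differ by logarithms and by the factor $s^{o(1)}$ that comes from the Reed--Muller code. The lower bound for arbitrary learning rules holds on a subset of $\Dfrak_\delta$, and we do not know whether it holds on $\Dfrak_\delta$ itself. Frames of unbounded redundancy and the powers $\|\cdot\|_p^q$ with $q\ne p$ are not covered.

\end{document}
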